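# Lipschitz-type equilibrium problems are mixed variational inequalities up to a logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extragradient methods for equilibrium problems are usually analysed for pseudomonotone bifunctions satisfying Mastroeni's Lipschitz-type inequality. We determine how far this class extends beyond mixed variational inequalities. In any Hilbert space, every such problem is equivalent to a mixed variational inequality with a log-Lipschitz operator and a semiconvex potential, with constants independent of the dimension. Examples show that the logarithm is optimal, that the potential cannot be made convex, and that a Lipschitz operator need not exist even in the plane. The main tool is a dimension-free Helmholtz decomposition, which we prove by splitting a stationary Markov chain into a forward and a backward martingale.

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. Given $f:C\times C\to\mathbb R$, the equilibrium problem [5] asks for a point $x\in C$ with
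$$f(x,y)\ge 0,\quad\forall y\in C.\tag{1}$$
We write $EP(f,C)$ for the set of such points. A large family of methods for (1) is built on the extragradient step [20]
$$y_n=\operatorname*{argmin}_{y\in C}\{\rho f(x_n,y)+\tfrac12\|x_n-y\|^2\},\qquad z_n=\operatorname*{argmin}_{y\in C}\{\rho f(y_n,y)+\tfrac12\|x_n-y\|^2\}.\tag{2}$$
It includes the extragradient-viscosity method [21], the parallel hybrid methods [12] and Hieu's parallel extragradient-viscosity methods [11]. Their analysis rests on the Lipschitz-type inequality of Mastroeni [16],
$$f(x,z)\le f(x,y)+f(y,z)+c\|x-y\|^2+c\|y-z\|^2,\quad\forall x,y,z\in C,\tag{3}$$
in which we have replaced the two usual constants by their maximum $c>0$.

The basic example of (3) is the bifunction of a mixed variational inequality,
$$f(x,y)=\varphi(y)-\varphi(x)+\langle Ax,y-x\rangle,\tag{4}$$
with $\varphi$ convex and $A$ Lipschitz continuous. Both examples in [11] have this form. One has $\varphi=0$. The other is the Nash-Cournot bifunction $\langle Px+Qy+q,y-x\rangle$, for which $\varphi(x)=\langle Qx,x\rangle$ and $Ax=(P-Q)x+q$. To know the scope of these convergence theorems, one has to answer the converse question.

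**Problem 1.** *Does every equilibrium problem satisfying the assumptions of [11] split into a potential $\varphi$ and a regular single-valued operator $A$? If so, how regular can $A$ be?*

Problem (1) can always be rewritten as a variational inequality for the diagonal subdifferential $x\mapsto\partial f(x,\cdot)(x)$, whose maximality is studied in [13, 8]. That operator is in general multivalued and discontinuous. Asplund's decomposition [3, 7] splits a monotone operator into a subdifferential and an acyclic part, but gives no modulus of continuity for the latter. In $\mathbb R^n$, the Biot-Savart formula writes a field with bounded curl locally as a gradient plus a log-Lipschitz field, as in Yudovich's work [23]. The usual kernel estimates depend on $n$, and the formula is not available in infinite dimensions. To our knowledge, Problem 1 has not been answered before.

In this paper we solve it. Suppose for simplicity that $C$ has finite diameter $D$, and let $K$ denote an absolute constant.

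- Under the assumptions of [11], there are a semiconvex function $\varphi$ and an operator $A$ with
$$\|Ax-Ay\|\le Kc\,\|x-y\|\log\big(e+D/\|x-y\|\big)$$
such that, on every convex set $C'\subset C$, the equilibrium problem has the same solutions as
$$\varphi'(x;y-x)+\langle Ax,y-x\rangle\ge0,\quad\forall y\in C'\tag{5}$$
(Theorem 2). Here $\varphi'$ is the directional derivative. For convex $\varphi$, (5) is the usual mixed variational inequality.
- A monotone $f$ can be approximated, down to any length scale $\delta$, by a bifunction (4) with convex $\varphi$ and with Lipschitz constant $Kc\log(e+D/\delta)$ (Corollary 1).
- The logarithm is optimal in both statements. If an exact representation with convex $\varphi$ is required, then no modulus of continuity at all can be guaranteed for $A$ (Theorem 3). A Lipschitz operator $A$ may fail to exist already in $\mathbb R^2$ (Theorem 4).

The key step is Theorem 1, a decomposition of almost additive bifunctions that assumes neither convexity nor continuity. In particular, it gives a dimension-free form of the Biot-Savart estimate.

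Several ingredients come from other fields. Passing by duality from a Lipschitz problem to Markov chains is an idea of Ball [4]. Forward-backward martingale decompositions are due to Lyons and Zheng [15] and were applied to Ball's problem in [18]. Those works concern reversible processes, whereas our chain need not be reversible. Pairs of martingale kernels also occur in the duality theory for $C^{1,1}$ functions of Bołbotowski and Bouchitté [6].

Sec. 2 collects notation and three tools. Sec. 3 proves the decomposition theorems, and Sec. 4 shows by two examples that they are sharp.

## 2 Preliminaries

The letter $K$ denotes absolute constants, which may change from line to line. After a translation we assume $0\in C$.

**Definition 1.** A bifunction $f$ is *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$. It is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$.

**Definition 2.** A function $b:C\times C\to\mathbb R$ has *defect* $\kappa$ if
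$$|b(x,y)+b(y,z)-b(x,z)|\le\kappa\,(\operatorname{diam}\{x,y,z\})^2,\quad\forall x,y,z\in C.\tag{6}$$

In this case $b(x,x)=0$ and $|b(x,y)+b(y,x)|\le\kappa\|x-y\|^2$.

For $x\ne y$ put
$$\Lambda(x,y)=\log\Big(e+\frac{\|x\|}{\|x-y\|}\Big),\qquad w(x,y)=\|x-y\|^2\Lambda(x,y),$$
and let $\Lambda(x,x)=1$, $w(x,x)=0$. For $a\ge0$, the function $t\mapsto t\log(e+a/t)$ is increasing. Consequently,
$$w(y,z)\le2w(x,y)\quad\text{and}\quad w(x,z)\le4w(x,y)\qquad\text{if }\|z-y\|\le\|x-y\|.\tag{7}$$

We need the following known facts about monotone maps.

**Lemma 1** ([2, Sects. 3 and 5], [1]). *Let $U\subset\mathbb R^2$ be open and convex, let $E\subset U$ have full measure, and let $p:E\to\mathbb R^2$ be such that $p+\kappa I$ is monotone for some $\kappa$. Then $p$ is locally bounded in $U$, belongs to $BV_{\rm loc}(U)$, and is differentiable relative to $E$ almost everywhere. Its distributional derivative is $\nabla p\,dx+D^sp$, and the singular part $D^sp$ is symmetric.*

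The last assertion combines two results of these papers. The density of $D^sp$ with respect to $|D^sp|$ is a rank-one matrix $a\otimes a'$, and its quadratic form $\langle a,v\rangle\langle a',v\rangle$ is nonnegative. Hence $a$ and $a'$ are parallel.

For a sequence $X=(X_0,\dots,X_n)$ in $H$ and $r>0$, let $N_r(X)$ be the largest number of index pairs $i_1<j_1\le i_2<j_2\le\cdots$ with $\|X_{j_l}-X_{i_l}\|>r$. This number is unchanged when $X$ is translated or reversed, and
$$N_r(X+X')\le N_{r/2}(X)+N_{r/2}(X').$$
The next lemma uses Young's device of deleting points one at a time [22].

**Lemma 2.** *If $b:H\times H\to\mathbb R$ has defect $\kappa$, then*
$$\Big|\sum_{k=1}^nb(X_{k-1},X_k)-b(X_0,X_n)\Big|\le4\kappa\int_0^\infty rN_r(X)\,dr.$$

*Proof.* While the current subsequence has $m\ge2$ steps, choose three consecutive points of least diameter $d_m$ and delete the middle one. This changes the sum by at most $\kappa d_m^2$.

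If $d_m>r$, the current subsequence contains $\lfloor m/2\rfloor$ non-overlapping triples of diameter greater than $r$, so $m\le2N_r(X)+1$. Therefore
$$\sum_md_m^2=\int_0^\infty2r\,\#\{m\ge2:d_m>r\}\,dr\le4\int_0^\infty rN_r(X)\,dr.\qquad\square$$

The last tool is a truncated form of the martingale jump inequality (cf. [19]).

**Lemma 3.** *Let $M=(M_0,\dots,M_n)$ be an $H$-valued martingale on a finite probability space, with differences $d_k$. Then*
$$r^2\,\mathbb EN_r(M)\le16\sum_k\mathbb E\min\{\|d_k\|^2,r\|d_k\|\}.$$

*Proof.* Write $M=M_0+M'+M''$, where the differences $d_k'$ and $d_k''$ are obtained from $d_k1_{\{\|d_k\|\le r\}}$ and $d_k1_{\{\|d_k\|>r\}}$ by subtracting their conditional means. Since $N_{r/2}(M'')\le\frac2r\sum\|d_k''\|$, we have
$$r^2\mathbb EN_{r/2}(M'')\le4r\sum_k\mathbb E\|d_k\|1_{\{\|d_k\|>r\}}.$$

Put $t_0=0$, and let $t_{l+1}$ be the first $k>t_l$ with $\|M'_k-M'_{t_l}\|>r/4$, or $\infty$ if there is none. If $\|M_j'-M_i'\|>r/2$, then some $t_l$ lies in $(i,j]$. Thus
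$$(r/4)^2N_{r/2}(M')\le\sum_l\|M'_{t_{l+1}\wedge n}-M'_{t_l\wedge n}\|^2.$$
By orthogonality of martingale increments, the right side has expectation $\sum_k\mathbb E\|d_k'\|^2\le\sum_k\mathbb E\|d_k\|^21_{\{\|d_k\|\le r\}}$. Adding the two estimates proves the lemma. $\square$

## 3 Main results

We first treat general functions of finite defect, and then show that an equilibrium bifunction gives rise to such a function. The following lemma is the dual form of the first theorem.

**Lemma 4.** *Let $b:H\times H\to\mathbb R$ have defect $\kappa$. Let $\mu^+,\mu^-\ge0$ be finitely supported functions on $H\times H$, and put $\mu=\mu^+-\mu^-$. Suppose that, for every $x\in H$,*
$$\sum_y\mu(x,y)=\sum_y\mu(y,x),\qquad\sum_y\mu^\pm(x,y)(y-x)=0.\tag{8}$$
*Then $\big|\sum\mu\, b\big|\le K\kappa W$, where $W=\sum(\mu^++\mu^-)\,w$ and the sums run over all pairs.*

*Proof.* Normalize so that $\sum(\mu^++\mu^-)=1$. Form a finite directed multigraph with a *positive* edge from $x$ to $y$ of weight $\mu^+(x,y)$, and a *negative* edge from $y$ to $x$ of weight $\mu^-(x,y)$. In both cases we call $x$ the *base* of the edge. Edges of weight zero are omitted.

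Denote the weight of an edge $\alpha$ by $\gamma(\alpha)$. By the first identity in (8), the total weight entering a vertex $x$ equals the total weight leaving it. Call this number $\nu(x)$.

Choose a random directed path $\alpha_1,\dots,\alpha_n$, with vertices $X_0,\dots,X_n$, with probability
$$\frac{\gamma(\alpha_1)\cdots\gamma(\alpha_n)}{\nu(X_1)\cdots\nu(X_{n-1})}.$$
Each $\alpha_k$ has law $\gamma$. Given the path up to $X_{k-1}$, the edge $\alpha_k$ is chosen among the edges leaving $X_{k-1}$ in proportion to $\gamma$. Given the path from $X_k$ onwards, it is chosen among the edges entering $X_k$ in proportion to $\gamma$.

Let $d_k=X_k-X_{k-1}$, and let $B_k$ be the base of $\alpha_k$. For fixed $r>0$ define
$$Y_k^\pm=\sum_{j\le k}d_j\,1_{\{\alpha_j\text{ has sign }\pm,\ \|B_j\|>r/8\}}.$$
The base of a positive edge is its initial point, and the base of a negative edge is its final point. Hence the second identity in (8) shows that $Y^+$ is a martingale, and that $k\mapsto Y^-_{n-k}-Y^-_n$ is a martingale for the reversed filtration.

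We claim that
$$N_r(X)\le\#\{k:\|d_k\|>r/8\}+N_{r/8}(Y^+)+N_{r/8}(Y^-).\tag{9}$$
Suppose that $\|X_j-X_i\|>r$ and that all steps between $i$ and $j$ have length at most $r/8$. Then $X_i,\dots,X_j$ contains a subpath that avoids the ball $\{\|x\|\le r/8\}$ and has displacement greater than $r/4$.

Indeed, if the whole path avoids the ball, take the whole path. Otherwise, start from an endpoint of norm greater than $r/2$ and stop just before the first visit to the ball, at a point of norm at most $r/4$.

On this subpath, $X$ and $Y^++Y^-$ have the same increments. So $Y^+$ or $Y^-$ moves by more than $r/8$, which proves (9).

By (9) and Lemma 3,
$$r\,\mathbb EN_r(X)\le Kn\,\mathbb E\Big[r1_{\{r<8\|d_1\|\}}+\min\Big\{\frac{\|d_1\|^2}r,\|d_1\|\Big\}1_{\{r<8\|B_1\|\}}\Big].$$
The integral of the bracket over $r>0$ is at most $K\|d_1\|^2\log(e+\|B_1\|/\|d_1\|)$, whose expectation is $KW$. Lemma 2 now gives
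$$n\,|\mathbb Eb(X_0,X_1)|\le K\kappa nW+|\mathbb Eb(X_0,X_n)|.$$
The last term is bounded in $n$, because the graph is finite. Therefore $|\mathbb Eb(X_0,X_1)|\le K\kappa W$. Finally,
$$\mathbb Eb(X_0,X_1)=\sum\mu\, b+\sum\mu^-(x,y)\big(b(x,y)+b(y,x)\big),$$
and the last sum is at most $\kappa W$ in absolute value. $\square$

**Theorem 1.** *If $b:C\times C\to\mathbb R$ has defect $\kappa$, then there are $\varphi:C\to\mathbb R$ and $A:C\to H$ such that, for all $x,y\in C$,*
$$|b(x,y)-\varphi(y)+\varphi(x)-\langle Ax,y-x\rangle|\le K\kappa\,w(x,y),\tag{10}$$
$$\|Ax-Ay\|\le K\kappa\,\|x-y\|\,\Lambda(x,y).\tag{11}$$

*Proof.* The metric projection $P_C$ is nonexpansive, so $b(P_C\cdot,P_C\cdot)$ has defect $\kappa$ on $H$. We may thus assume $C=H$.

Let $V$ be the space of finitely supported real functions on $\{(x,y):x\ne y\}$, with norm $\|\mu\|_V=\sum|\mu|\,w$. Define a linear map $\Theta$ from $V$ to the finitely supported functions $H\to\mathbb R\times H$ by
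$$(\Theta\mu)(x)=\Big(\sum_y\big(\mu(y,x)-\mu(x,y)\big),\ \sum_y\mu(x,y)(y-x)\Big).$$

Let $\mu\in\ker\Theta$ have positive and negative parts $\mu_+$ and $\mu_-$. Put $\theta(x,y)=\mu_+(x,2x-y)$. Then
$$\sum_y\theta(x,y)(y-x)=-\sum_y\mu_+(x,y)(y-x)=-\sum_y\mu_-(x,y)(y-x).$$
So $\mu^\pm=\mu_\pm+\theta$ satisfy (8). Since $w(x,2x-y)=w(x,y)$, we have $\sum(\mu^++\mu^-)w\le3\|\mu\|_V$. Lemma 4 yields
$$\Big|\sum\mu\,b\Big|\le K\kappa\|\mu\|_V,\quad\forall\mu\in\ker\Theta.$$

By the Hahn-Banach theorem, there is a function $R$ with $|R|\le K\kappa w$ such that the functional $\mu\mapsto\sum\mu\,(b-R)$ vanishes on $\ker\Theta$. This functional factors linearly through $\Theta$. Evaluating it at the indicator of a single pair gives
$$b(x,y)-R(x,y)=\varphi(y)-\varphi(x)+\ell_x(y-x),$$
where $\varphi$ is a real function and each $\ell_x$ is a linear functional on $H$, not yet known to be bounded. Replacing $\varphi$ by $\varphi+\ell_0$ and $\ell_x$ by $\ell_x-\ell_0$, we arrange that $\ell_0=0$.

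If $\|h\|\le\|x-y\|$ and $z=y+h$, then
$$(\ell_y-\ell_x)(h)=(b-R)(x,y)+(b-R)(y,z)-(b-R)(x,z).$$
By (6) and (7), the right side is at most $K\kappa w(x,y)$ in absolute value. Thus $\ell_y-\ell_x$ is bounded, with norm at most $K\kappa\|x-y\|\Lambda(x,y)$. Taking $x=0$ shows that every $\ell_y$ is bounded. Writing $\ell_x=\langle Ax,\cdot\rangle$, we obtain (10) and (11). $\square$

**Remark 1.** Let $T:H\to H$ be of class $C^1$, with $\|DT(x)-DT(x)^*\|\le\kappa$ in operator norm for all $x$. By Stokes' theorem on triangles, the integral $b(x,y)$ of $T$ along the segment $[x,y]$ has defect $\kappa$. Theorem 1 therefore gives $T=\nabla\varphi+A$, with $A$ satisfying (11). The constant depends neither on the dimension nor on the size of $DT$.

We now turn to equilibrium bifunctions, for which we consider two sets of hypotheses.

**Condition 1**

- A1. $f$ is pseudomonotone, and $f(x,x)=0$ for all $x\in C$.
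- A2. $f$ satisfies (3).
- A3. $f(\cdot,y)$ is upper semicontinuous in the norm topology for every $y\in C$.
- A4. $f(x,\cdot)$ is convex and subdifferentiable on $C$ for every $x\in C$.

**Condition 2.** A2-A4 hold, $f(x,x)=0$, and $f(x,y)+f(y,x)\le2c\|x-y\|^2$ for all $x,y\in C$.

Condition 1 is that of [11], except that A3 is required there for weak convergence, which is stronger. The inequality in Condition 2 is called interaction dissipativity in [9]. It holds for all monotone bifunctions, and for (4) whenever $A$ is $2c$-Lipschitz.

In Lemmas 5 and 6 either condition may be assumed. Note that A4 makes $f(x,\cdot)$ lower semicontinuous. For $v\in\mathbb R_+(C-x)$ put
$$\sigma(x;v)=\lim_{t\downarrow0}f(x,x+tv)/t.$$
Fix a subgradient $u_x$ of $f(x,\cdot)$ at $x$. The function $\sigma(x;\cdot)$ is sublinear, and
$$\langle u_x,y-x\rangle\le\sigma(x;y-x)\le f(x,y).\tag{12}$$
For a convex set $C'\subset C$, a point $x\in C'$ lies in $EP(f,C')$ exactly when $\sigma(x;y-x)\ge0$ for all $y\in C'$.

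Given $x,y\in C$, we write
$$v=y-x,\qquad x_t=x+tv,\qquad s(t)=\sigma(x_t;v)\quad(0\le t<1).$$

**Lemma 5.**

(i) *The function $s(t)+2ct\|v\|^2$ is nondecreasing and right-continuous on $[0,1)$.*

(ii) *$f(x,y)\le\int_0^1s(t)\,dt+c\|v\|^2$, where the integral may be $+\infty$.*

*Proof.* (i) Let $g_h(t)=f(x_t,x_{t+h})/h$. By convexity and (3),
$$2f(x_t,x_{t+h})\le f(x_t,x_{t+2h})\le f(x_t,x_{t+h})+f(x_{t+h},x_{t+2h})+2ch^2\|v\|^2.$$
Iterating, we get
$$g_h(t)\le g_h(t')+2c(t'-t)\|v\|^2\tag{13}$$
whenever $t'-t$ is a positive integer multiple of $h$ and $t'+h\le1$. Taking $h=(t'-t)/n$ and $n\to\infty$ proves monotonicity.

For $t<t'<t+h$ we have $s(t')\le f(x_{t'},x_{t+h})/(t+h-t')$. By A3, $s(t+)\le g_h(t)$. Letting $h\to0$ gives right-continuity.

(ii) Fix $a\in(0,1)$, let $n$ be a power of two, and put $h=a/n$. Bisect $[x,x_a]$ repeatedly and apply (3). The $l$-th round of bisections costs $2^{-l}ca^2\|v\|^2$, so
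$$f(x,x_a)\le h\sum_{k=0}^{n-1}g_h(kh)+c\|v\|^2.$$
Let $N\le n$ be another power of two. Use (13) to move each point $kh$ to the next multiple of $a/N$, and let $n\to\infty$. This gives
$$f(x,x_a)\le\frac aN\sum_{l=1}^Ns\Big(\frac{la}N\Big)+\frac{2c\|v\|^2}N+c\|v\|^2.$$
As $N\to\infty$, the Riemann sums tend to $\int_0^as$. Finally let $a\to1$, using the lower semicontinuity of $f(x,\cdot)$ and the fact that $s$ is bounded below. $\square$

A pseudomonotone $f$ need not have finite defect, as $f(x,y)=\max\{y-x,2(y-x)\}$ on $\mathbb R$ shows. We therefore replace $f$ by a function built only from its rates of descent:
$$m(x,y)=\int_0^1\min\{s(t),0\}\,dt,\qquad b(x,y)=m(x,y)-m(y,x)=\int_0^1\tau(t)\,dt,\tag{14}$$
where
$$\tau(t)=\min\{\sigma(x_t;v),0\}-\min\{\sigma(x_t;-v),0\}.$$
The function $b$ is antisymmetric and additive along lines. By Lemma 5(i), applied in both directions, $\tau$ is bounded on $(0,1)$. The same lemma and the inequality $\sigma(x_t;v)+\sigma(x_t;-v)\ge0$ give
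$$\tau(t)+4ct\|v\|^2\ \text{ is nondecreasing},\qquad\min\{s,0\}\le\tau\le s.\tag{15}$$

**Lemma 6.** *For every closed triangle $\Delta\subset C$, the functions $m$ and $b$ are continuous on $\Delta\times\Delta$.*

*Proof.* The number $G=\sup_{\Delta\times\Delta}f$ is finite, by convexity in the second variable and A3 at the three vertices.

Let $(x^n,y^n)\to(x,y)$ in $\Delta\times\Delta$, and define $v_n$, $x_t^n$, $s_n$ accordingly. Barycentric coordinates show that there are $\varepsilon_n\to0$ with $x^n\in(1-\varepsilon_n)x+\varepsilon_n\Delta$ and $y^n\in(1-\varepsilon_n)y+\varepsilon_n\Delta$. Hence
$$f(z,x_t^n)\le(1-\varepsilon_n)f(z,x_t)+\varepsilon_nG,\quad\forall z\in\Delta,\ t\in[0,1].\tag{16}$$
By (16) and A3, $\limsup_nf(x_t^n,x_{t+h}^n)\le f(x_t,x_{t+h})$. It follows that $\limsup_ns_n(t)\le s(t)$ for all $t\in[0,1)$.

For the opposite bound, apply (3) to the points $x_t,x_t^n,x_{t+h}^n$. By (16), $f(x_t,x_t^n)\le\varepsilon_nG$. Together with Lemma 5(ii), this gives
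$$\int_t^{t+h}s_n\ge f(x_t,x^n_{t+h})-2ch^2\|v\|^2-o(1),\tag{17}$$
uniformly in $t$ and $h$. If $t+h<1$, the left side is at most $hs_n(t+h)+ch^2\|v_n\|^2$. Lower semicontinuity of $f(x_t,\cdot)$ and (12) then yield
$$\liminf_ns_n(t+h)\ge s(t)-3ch\|v\|^2.$$
Thus $s_n\to s$ at every continuity point of $s$ in $(0,1)$.

If $\delta$ is such a point, Lemma 5(i) shows that the functions $\min\{s_n,0\}$ are uniformly bounded on $[\delta,1)$. Their integrals over $[\delta,1)$ therefore converge to that of $\min\{s,0\}$.

It remains to control $[0,\delta]$. By (17) with $t=0$ and (12),
$$\int_0^hs_n\ge-\big(\|u_x\|\|v\|+2c\|v\|^2\big)h-o(1),$$
uniformly in $h$. The function $\tilde s_n(t)=s_n(t)+2ct\|v_n\|^2$ is nondecreasing, so $\int_0^\delta\min\{\tilde s_n,0\}=\int_0^{h_n}\tilde s_n$ for some $h_n\in[0,\delta]$. Consequently,
$$0\ge\int_0^\delta\min\{s_n,0\}\ge-O(\delta)-o(1).$$
Letting $n\to\infty$ and then $\delta\to0$, we obtain $m(x^n,y^n)\to m(x,y)$. $\square$

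**Lemma 7.** *Under Condition 1, for every triangle $\Delta\subset C$ with vertices $x,y,z$,*
$$|b(x,y)+b(y,z)+b(z,x)|\le12c\operatorname{area}(\Delta).$$
*In particular, $b$ has defect $6c$.*

*Proof.* For collinear vertices the left side is zero. Otherwise, identify the relative interior $U$ of $\Delta$ with an open subset of $\mathbb R^2$. For $\xi\in U$, the restriction of $\sigma(\xi;\cdot)$ to $\mathbb R^2$ is the support function of a compact convex set $T(\xi)$. By the first part of the proof of Lemma 6, $\sigma(\cdot;v)$ is upper semicontinuous on $U$, and hence Borel. We proceed in three steps.

**Claim 1.** *For all $\xi$ in a set $E\subset U$ of full measure, $T(\xi)$ lies on a ray from the origin.*

If $\sigma(\xi;v)\ge0$, $t>0$ and $\xi+tv\in U$, then $f(\xi,\xi+tv)\ge0$. By A1, $f(\xi+tv,\xi)\le0$, so $\sigma(\xi+tv;-v)\le0$. Each line parallel to $v$ thus contains at most one point at which $\sigma(\cdot;v)$ and $\sigma(\cdot;-v)$ are both positive.

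By Fubini's theorem, for almost every $\xi$ this happens for no $v\in\mathbb Q^2$. If two vectors $u,u'$ do not lie on a common ray, then $\langle u,v\rangle>0>\langle u',v\rangle$ for some $v\in\mathbb Q^2$. This proves Claim 1.

For $\xi\in E$ write $T(\xi)=[p(\xi),q(\xi)]$, with $\|p\|\le\|q\|$. Then $\sigma(\xi;v)=\max\{\langle p,v\rangle,\langle q,v\rangle\}$, and
$$\begin{aligned}\langle p,v\rangle&=\min\{\sigma(\xi;v),0\}-\min\{\sigma(\xi;-v),0\},\\ \langle p+q,v\rangle&=\sigma(\xi;v)-\sigma(\xi;-v).\end{aligned}\tag{18}$$
By Lemma 5(i), the maps $p+4cI$ and $p+q+4cI$ are monotone on $E$. By Lemma 1, both $p$ and $q$ are differentiable relative to $E$ almost everywhere. Moreover, $\nabla p=\nabla q$ at almost every point of $\{p=q\}$, by the Lebesgue density theorem.

**Claim 2.** *The pointwise curl of $p$ is at most $12c$ in absolute value almost everywhere.*

Fix $\xi_0\in E$ outside the null sets just mentioned, and put $p_0=p(\xi_0)$, $P=\nabla p(\xi_0)$. Choose an orthonormal basis $e_1,e_2$, with $e_1$ in the direction of $p(\xi_0)-q(\xi_0)$ if this vector is nonzero. Whether or not it is zero, every fixed $v$ with $\langle v,e_1\rangle>0$ satisfies
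$$\sigma(\xi;v)=\langle p_0+P(\xi-\xi_0),v\rangle+o(\|\xi-\xi_0\|),\qquad E\ni\xi\to\xi_0.\tag{19}$$

Take an integer $k\ge1$ and $0<\varepsilon<1/(2k)$, and set
$$a_j=j\varepsilon e_1+je_2,\qquad a_j'=(1-j\varepsilon)e_1+je_2\qquad(0\le j\le k).$$
Let $\Gamma$ be the polygonal path $a_0,a_1,\dots,a_k,a_k',\dots,a_1',a_0'$. It runs from $0$ to $e_1$. Each of its $2k+1$ edges has a positive $e_1$-component and squared length at most $2$.

For small $r>0$, Fubini's theorem provides $\xi_r\in E$ with $\|\xi_r-\xi_0\|\le r^2$ such that almost every point of $\xi_r+r\Gamma$ lies in $E$. Write $F(a,a')=f(\xi_r+ra,\xi_r+ra')$.

The points $a_j,a_{j+1},a'_{j+1},a_j'$ lie in a unit square. Two applications of (3) give
$$F(a_j,a_j')\le F(a_j,a_{j+1})+F(a_{j+1},a_{j+1}')+F(a_{j+1}',a_j')+8cr^2.$$
Sum over $j<k$, and apply Lemma 5(ii) and (19) on every edge of $\Gamma$. We obtain
$$F(a_0,a_0')\le r\langle p_0,e_1\rangle+r^2\int_\Gamma\langle P\zeta,d\zeta\rangle+(12k+2)cr^2+o(r^2).$$
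On the other hand, $F(a_0,a_0')\ge r\sigma(\xi_r;e_1)=r\langle p_0,e_1\rangle+o(r^2)$.

Let $r\to0$ and then $\varepsilon\to0$. The path becomes three sides of a $1\times k$ rectangle, and computing the integral gives
$$0\le k\big(\langle Pe_2,e_1\rangle-\langle Pe_1,e_2\rangle\big)+\tfrac12\langle Pe_1,e_1\rangle+(12k+2)c.$$
Divide by $k$ and let $k\to\infty$. Repeating the argument with $-e_2$ in place of $e_2$ proves Claim 2.

**Claim 3.** *The stated bound holds for $\Delta$.*

By Lemma 1, the singular part $D^sp$ does not contribute to the distributional curl of $p$. This curl is therefore a function bounded by $12c$.

Let $\Delta'\subset U$ be a closed triangle, and let $\eta$ be a nonnegative mollifier with small support. By Green's formula, the circulation of $p*\eta$ around $\Delta'$ is at most $12c\operatorname{area}(\Delta')$ in absolute value. By (14), (18) and Fubini's theorem, this circulation is the $\eta$-average of the sums of $b$ around translates of $\Delta'$.

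Lemma 6 allows us first to shrink the support of $\eta$ to the origin, and then to let $\Delta'$ increase to $\Delta$. $\square$

**Theorem 2.** *Let $f$ satisfy Condition 1 or Condition 2. There are an operator $A:C\to H$ and a lower semicontinuous function $\varphi:C\to\mathbb R$ with finite directional derivatives such that, for all $x,y\in C$ and $t\in[0,1]$:*

(i) $\|Ax-Ay\|\le Kc\,\|x-y\|\,\Lambda(x,y)$.

(ii) $\varphi((1-t)x+ty)\le(1-t)\varphi(x)+t\varphi(y)+Kc\,t(1-t)\,w(x,y)$.

(iii) *The directions and rates of descent of the two problems agree:*
$$\min\{\sigma(x;y-x),0\}=\min\{\varphi'(x;y-x)+\langle Ax,y-x\rangle,0\}.\tag{20}$$
*In particular, $EP(f,C')$ is the solution set of (5) for every convex set $C'\subset C$.*

(iv) *Under Condition 2, one has moreover $\sigma(x;y-x)=\varphi'(x;y-x)+\langle Ax,y-x\rangle$ and*
$$|f(x,y)-\varphi(y)+\varphi(x)-\langle Ax,y-x\rangle|\le Kc\,w(x,y).\tag{21}$$

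*Proof.* **Case 1.** Condition 2 holds. Applying (3) to the points $y,x,z$ gives
$$f(x,y)+f(y,z)-f(x,z)\le f(x,y)+f(y,x)+2c(\operatorname{diam}\{x,y,z\})^2.$$
Together with (3) itself, this shows that $f$ has defect $4c$. Theorem 1 provides $\varphi$ and $A$ satisfying (i) and (21). By (21) and (12), $\varphi$ is lower semicontinuous.

Replace $y$ by $x_t$ in (21), divide by $t$, and let $t\downarrow0$. Since $w(x,x_t)=o(t)$, we obtain (iv), and hence (iii).

For (ii), apply (21) to the pairs $(x_t,x)$ and $(x_t,y)$, and combine the results with weights $1-t$ and $t$. The terms containing $A$ cancel, and $(1-t)f(x_t,x)+tf(x_t,y)\ge0$ by convexity. It remains to note that $w(x_t,x)\le2t\,w(x,y)$ and $w(x_t,y)\le2(1-t)w(x,y)$.

**Case 2.** Condition 1 holds. By Lemma 7, Theorem 1 applies to the function $b$ in (14). It gives $\varphi$ and $A$ satisfying (i) and (10). Since
$$b(x,y)\ge m(x,y)\ge-\|u_x\|\|v\|-c\|v\|^2,$$
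inequality (10) shows that $\varphi$ is lower semicontinuous.

Divide $[x,x_t]$ into $n$ equal parts and add the corresponding inequalities (10). The function $b$ is additive along lines, and the total error is $O(n^{-1}\log n)$. Therefore
$$\varphi(x_t)-\varphi(x)=\int_0^t\psi(r)\,dr,\qquad\psi(r)=\tau(r)-\langle Ax_r,v\rangle.$$
By (15) and (i), $\psi(r)\le\psi(r')+Kc\,w(x,y)$ whenever $r<r'$. Hence
$$\varphi(x_t)-(1-t)\varphi(x)-t\varphi(y)=(1-t)\int_0^t\psi-t\int_t^1\psi\le Kc\,t(1-t)w(x,y),$$
which is (ii).

The integral formula also gives $\varphi'(x;v)+\langle Ax,v\rangle=\tau(0+)$. By (15) and the right-continuity of $s$,
$$\min\{s(0),0\}\le\tau(0+)\le s(0).$$
This proves (20). $\square$

**Remark 2.** The minima in (20) cannot be dropped under Condition 1. For $f(x,y)=\max\{y-x,2(y-x)\}$ on $\mathbb R$, dropping them would force the two one-sided derivatives of $\varphi$ to differ everywhere. They can differ only on a countable set.

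Next we show that a convex potential and a Lipschitz operator can be obtained at any finite accuracy.

**Corollary 1.** *Assume Condition 2, and let $C$ have finite diameter $D$. For $0<\delta\le D$ put $L=Kc\log(e+D/\delta)$. There are a convex lower semicontinuous $\varphi_\delta:C\to\mathbb R$ and an $L$-Lipschitz $A_\delta:H\to H$ such that $g(x,y)=\varphi_\delta(y)-\varphi_\delta(x)+\langle A_\delta x,y-x\rangle$ satisfies*
$$|f(x,y)-g(x,y)|\le L(\|x-y\|^2+\delta^2),\quad\forall x,y\in C.\tag{22}$$
*Every $x\in EP(g,C)$ satisfies $f(x,\cdot)\ge-2LD\delta$ on $C$, and the same holds with $f$ and $g$ interchanged.*

*Proof.* Take $\varphi$ and $A$ from Theorem 2. Let $K_0$ be the constant there, and put $L_0=K_0c\log(e+D/\delta)$. The right side of (21) is at most $L_0(\|x-y\|^2+\delta^2)$. Define
$$\varphi_\delta(y)=\sup_{x\in C}\big\{\varphi(x)+L_0\|x\|^2+\langle u_x-Ax+2L_0x,y-x\rangle\big\}.$$
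This function is convex and lower semicontinuous. By (21) and (12),
$$0\le\varphi_\delta-\varphi-L_0\|\cdot\|^2\le L_0\delta^2\quad\text{on }C.$$

On a maximal $\delta$-separated subset of $C$, the operator $A$ is $L_0$-Lipschitz. Kirszbraun's theorem extends this restriction to an $L_0$-Lipschitz map $\tilde A:H\to H$. By Theorem 2(i), $\|\tilde A-A\|\le2L_0\delta$ on $C$. Now (22) holds with $A_\delta=\tilde A-2L_0I$ and $L=3L_0$.

If $x\in EP(g,C)$ and $t=\delta/D$, then $tf(x,y)\ge f(x,x_t)\ge-2L\delta^2$. The argument is symmetric in $f$ and $g$. $\square$

## 4 Two examples

Call $(\varphi,A)$ a *representation* of $f$ if $A:C\to H$ is continuous, $\varphi:C\to\mathbb R$ is continuous on segments and has directional derivatives, and (20) holds. The pair in Theorem 2 is a representation, since lower semicontinuity and (ii) imply continuity on segments. Put
$$\omega_A(t)=\sup\{\|Ax-Ay\|:x,y\in C,\ \|x-y\|\le t\}.$$

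The first example uses the classical fact that the triangular part of the $n\times n$ Hilbert matrix has norm of order $\log n$ (cf. [14]).

**Theorem 3.** *In each of the following statements there are a compact convex set $C\subset\ell_2$ and a continuous monotone bifunction $f$, satisfying Condition 1 with $c=\pi/2$, that have the stated property.*

(i) *Every representation satisfies $\omega_A(\delta)\ge\delta(\log(1/\delta)-1)$ for $\delta=2^{-m}$, $m\ge1$. For the same $\delta$, any $g$ of the form (4) satisfying (22) requires $L\ge\frac12(\log(1/\delta)-1)$.*

(ii) *For a prescribed function $\omega:(0,1]\to(0,\infty)$ with $\omega(0+)=0$, every representation with convex $\varphi$ satisfies $\limsup_{t\downarrow0}\omega_A(t)/\omega(t)=\infty$.*

*Proof.* Let $\lambda_n=1+\frac12+\dots+\frac1n$, with $\lambda_0=0$. Let $S_n$ be the $n\times n$ matrix with entries $1/(i-j)$ off the diagonal and zeros on it. This matrix is skew-symmetric, and $\|S_n\|\le\pi$ by Hilbert's inequality [10].

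Take integers $n_m\ge2$ and numbers $\delta_m>0$ with $\sum_mn_m\delta_m^2\lambda_{n_m}^2<\infty$, and set
$$H=\bigoplus_m\mathbb R^{n_m},\qquad C=\prod_m[-\delta_m,\delta_m]^{n_m},\qquad S=\bigoplus_mS_{n_m}.$$
Let $a\in H$ have all coordinates in the $m$-th block equal to $\delta_m\lambda_{n_m}$. Writing $|x|$ for the coordinatewise absolute value, define
$$f(x,y)=\big\langle a+S|x|,\,|y|-|x|\big\rangle.\tag{23}$$

For $x\in C$, all coordinates of $a+S|x|$ are positive. So $f(x,\cdot)$ is convex and continuous on $H$. Skew-symmetry gives $f(x,y)+f(y,x)=0$, and
$$f(x,y)+f(y,z)-f(x,z)=\big\langle S(|y|-|x|),|z|-|y|\big\rangle\ge-\pi\|x-y\|\|y-z\|.$$
Thus Condition 1 holds with $c=\pi/2$. Since $C$ is compact, A3 holds even for weak convergence, as required in [11].

Let $(\varphi,A)$ be a representation. Suppose that $y\in C$ is obtained from $x\in C$ by changing some zero coordinates to nonzero ones. Then $f(x,y)>0$, $|x_t|=|x|+t|v|$, and $f(x_t,x_{t'})=(t'-t)f(x,y)$. In particular, $\sigma(x_t;-v)=-f(x,y)<0$ for $0<t\le1$.

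By (20), the continuous function $t\mapsto\varphi(x_t)$ has left derivative $f(x,y)-\langle Ax_t,v\rangle$. This expression is continuous in $t$, so the function is of class $C^1$ on $[0,1]$. Hence
$$|\varphi(y)-\varphi(x)-f(x,y)+\langle Ax,v\rangle|\le\|v\|\,\omega_A(\|v\|).\tag{24}$$
If $\varphi$ is convex, we also have
$$\varphi(y)-\varphi(x)\ge\varphi'(x;v)=f(x,y)-\langle Ax,v\rangle.\tag{25}$$

Fix one block, with basis $e_1,\dots,e_n$, and write $n=n_m$, $\delta=\delta_m$, $R=\delta\sqrt n$. Let $Z=\delta\sum_i\varepsilon_ie_i$, where the $\varepsilon_i$ are independent random signs.

We go from $0$ to $Z$ in three ways: by filling in the coordinates in increasing order, by filling them in in decreasing order, and in a single step. Since $\sum_{k=0}^{n-1}\lambda_k=n(\lambda_n-1)$, the sums of $f$ along these paths are, respectively,
$$R^2\lambda_n+R^2(\lambda_n-1),\qquad R^2\lambda_n-R^2(\lambda_n-1),\qquad R^2\lambda_n.$$
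On every step, the term $\langle Ax,v\rangle$ has mean zero.

Put $\Phi=\mathbb E\varphi(Z)-\varphi(0)-R^2\lambda_n$. Summing (24) along the three paths and taking expectations gives
$$|\Phi\mp R^2(\lambda_n-1)|\le n\delta\,\omega_A(\delta),\qquad|\Phi|\le R\,\omega_A(R).\tag{26}$$

(i) The first two inequalities in (26) imply $\omega_A(\delta)\ge\delta(\lambda_n-1)$. Take $n_m=2^m$ and $\delta_m=2^{-m}$, and use $\lambda_n\ge\log n$. If (22) holds instead, the same computation applies with $2L\delta^2$ in place of $\delta\,\omega_A(\delta)$.

(ii) If $\varphi$ is convex, summing (25) along the first path gives $\Phi\ge R^2(\lambda_n-1)$. By the last inequality in (26), $\omega_A(R)\ge R(\lambda_n-1)$.

Choose $0<R_m\le2^{-m}$ with $\omega(R_m)\le4^{-m}$. Let $n_m$ be the least $n$ with $R_m(\lambda_n-1)\ge2^{-m}$, and put $\delta_m=R_m/\sqrt{n_m}$. Then $R_m\lambda_{n_m}\le3\cdot2^{-m}$, so the summability requirement holds. Moreover, $\omega_A(R_m)\ge2^m\omega(R_m)$. $\square$

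The second example shows that the failure of Lipschitz continuity is not only an effect of high dimension. It uses McMullen's theorem [17] that some $g\in L^\infty(\mathbb R^2)$ is not the divergence of any Lipschitz vector field on $\mathbb R^2$. Rotating vectors by a right angle, we may replace the divergence by the curl.

**Theorem 4.** *On the closed unit disc $C\subset\mathbb R^2$ there is a monotone bifunction that satisfies Condition 1 and has no representation with Lipschitz $A$.*

*Proof.* Take $g$ as above, with $|g|\le1$. For each $m$ there is a smooth $g_m$ on $\mathbb R^2$, with $|g_m|\le1$, that is not the curl of an $m$-Lipschitz field on the open unit disc. Otherwise, by dilation, the mollifications of $g$ would be curls of $m$-Lipschitz fields on arbitrarily large discs. The Arzelà-Ascoli theorem would then produce a Lipschitz field with curl $g$.

The field $x^\perp\int_0^1tg_m(tx)\,dt$ has curl $g_m$ and norm at most $\|x\|/2$. Multiplying it by a fixed cutoff, we obtain a smooth field $B_m$ supported in the disc of radius $2$, with $\|B_m\|\le1$, $|\operatorname{curl}B_m|\le K$, and $\operatorname{curl}B_m=g_m$ on the unit disc. Set
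$$T(x)=\nabla\|x\|^{3/2}+\sum_mr_mB_m\Big(\frac{x-z_m}{r_m}\Big),\qquad r_m=\frac{\|z_m\|}8.$$
Here the points $z_m\ne0$ tend to $0$ so fast that the discs $\{\|x-z_m\|\le2r_m\}$ are disjoint and lie in $C$, and $\frac34\|x\|^{-1/2}\ge\operatorname{Lip}B_m$ on the $m$-th disc.

The least eigenvalue of the Hessian of $\|x\|^{3/2}$ is $\frac34\|x\|^{-1/2}$. Hence $T$ is monotone. It is continuous, and away from the origin it is smooth with bounded curl. By Green's formula, its integral $b(x,y)$ along $[x,y]$ satisfies, for some $\kappa>0$,
$$|b(x,y)+b(y,z)-b(x,z)|\le2\kappa\|x-y\|\|y-z\|.$$

Let $f_0(x,\cdot)$ be the convex envelope on $\mathbb R^2$ of $b(x,\cdot)+\kappa\|x-\cdot\|^2$. If $y=\sum\theta_iy_i$ is a convex combination, then monotonicity of $T$ gives $\sum\theta_ib(y,y_i)\ge\sum\theta_i\langle Ty,y_i-y\rangle=0$. Therefore
$$\sum\theta_i\big(b(x,y_i)+\kappa\|x-y_i\|^2\big)\ge b(x,y)+\kappa\sum\theta_i\big(\|x-y\|-\|y-y_i\|\big)^2.$$
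It follows that
$$b(x,y)\le f_0(x,y)\le b(x,y)+\kappa\|x-y\|^2.$$

Put $f(x,y)=f_0(x,y)+2\kappa\langle x,y-x\rangle$. By the last display, $f$ is monotone, satisfies A1 and A2, and has $\sigma(x;v)=\langle Tx+2\kappa x,v\rangle$. It satisfies A3 because $f_0(\cdot,y)$ is an infimum of continuous functions. It satisfies A4 because $f(x,\cdot)$ is finite and convex on $\mathbb R^2$.

Let $(\varphi,A)$ be a representation. Along a nondegenerate segment, $\sigma(x_t;v)$ is continuous and strictly increasing, so it vanishes at most once. On each side of this zero, (20) determines a continuous one-sided derivative of $\varphi(x_t)$. Thus
$$\varphi(y)-\varphi(x)=\int_0^1\langle Tx_t+2\kappa x_t-Ax_t,v\rangle\,dt.$$
So $T+2\kappa I-A$ is a gradient, and $\operatorname{curl}A=\operatorname{curl}T$ in the sense of distributions. The field $x\mapsto A(z_m+r_mx)/r_m$ then has curl $g_m$ on the unit disc. Hence $A$ is not $m$-Lipschitz for any $m$. $\square$

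## 5 Concluding

The equilibrium problems covered by the Lipschitz-type theory of the step (2) form a strictly larger class than Lipschitz mixed variational inequalities, and (23) is an explicit example of the difference. Once a semiconvex potential is allowed, the gap in Hilbert space is exactly one logarithm. Applied to each bifunction separately, Theorem 2 turns the system of equilibrium problems in [11] into a system of log-Lipschitz inequalities (5) with the same common solutions.

Two questions remain open. Our pair $(\varphi,A)$ comes from the Hahn-Banach theorem, and we do not know whether it can be computed efficiently from $f$. We also do not know the best modulus of continuity of $A$ in a fixed finite dimension $n\ge2$. By Theorems 2 and 4, it is at worst log-Lipschitz and cannot always be Lipschitz.
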